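# On Learning Graph-Based Counting Functions With Small Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-based counting function is given by one congruence modulo $q$ for each vertex of a graph, in Boolean variables placed on the edges and vertices. It has at most $2n$ variable occurrences, but learning it by linear algebra uses hypotheses with up to about $n^2$ occurrences. We ask whether this growth can be avoided. The answer depends on the number $r$ of private variables guaranteed at each vertex. If $r\ge q-1$, one equivalence query for a constant function and polynomially many membership queries suffice. If $r\le q-2$, every learner that asks polynomially many queries needs hypotheses of $\Omega(n^2/\log^3 n)$ bits, however they are represented. For $q=2$, the case of Tseitin formulas, we determine the trade-off up to logarithmic factors in the exponent: with hypotheses of size $T$, the optimal number of queries is $2^{\tilde\Theta((n^2/T)^{1/3})}$. For $r\le q-3$ it is $2^{\tilde\Theta(n^2/T)}$.

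## 1 Introduction

Building on work of Schapire and of Helmbold, Sloan and Warmuth [HSW], Homer and Chen [HC] learned disjunctions of counting functions with a prime modulus using $n+1$ equivalence queries. Composite moduli were treated in [BCF] and [BCDH]. The basic method is to propose the affine span of the solutions seen so far. A system that defines this span may be dense even when the target is sparse.

Homer and Chen also introduced a class of very sparse targets, the graph-based counting functions, which extend the parity formulas of Tseitin [T]. When each vertex has at least $q$ private variables, they learn the graph without any dense hypothesis. They remark that general graphs appear harder.

We ask how large the hypotheses for this class must be. Hegedűs [H] and Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [HPRW] characterized learnability from a given hypothesis space by certificates, which are related to Angluin's approximate fingerprints [Ab]. Hellerstein and Raghavan [HR] studied hypothesis size for DNF formulas. Read-twice DNF formulas are properly learnable [PR], and graph-based functions are also read-twice. However, the general upper bounds of Bshouty et al. [BCGKT] and Hanneke, Livni and Moran [HLM] use majority votes of up to $O(n)$ targets, which again have about quadratic size. We know of no earlier superlinear lower bound on hypothesis size for graph-based functions.

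We show that $q-1$ private variables per vertex is an exact threshold. With that many, one equivalence query suffices and no hypothesis needs to be larger than the target. With one fewer, a learner asking $Q$ queries needs hypotheses of $\Omega(n^2/\log^3Q)$ bits. If it is deterministic, it also needs $\Omega(n/\log Q)$ equivalence queries. These bounds are unconditional. For $q=2$ the size bound holds for Tseitin's original formulas, and learning them properly takes $2^{\Omega(n)}$ queries.

Our main upper bound shows that the cube is the correct power for $q=2$: hypotheses of size $\tilde O(n+n^2/\log^3Q)$ suffice. For $r\le q-3$ the correct power is one. In the remaining case, $q\ge3$ and $r=q-2$, we prove only that the power for description length lies between two and three. This is enough to separate that case from both of its neighbors.

## 2 Preliminaries

The modulus $q\ge2$ is fixed, constants may depend on it, and $n$ is sufficiently large. Logarithms are binary, and a tilde hides factors polynomial in $\log n$. For a vector $u$, its weight $|u|$ is the number of its nonzero entries.

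A *counting function* on $\{0,1\}^n$ has value 0 exactly when a congruence $\sum a_ix_i\equiv k \pmod q$ holds. A disjunction $f$ of counting functions therefore vanishes on the Boolean solutions of a system of congruences. We write $Sol(f)$ for this set, and we identify every Boolean function with the set on which it vanishes. The *size* of $f$ is the least number of nonzero coefficients $a_i$ in a system defining it. For $T\ge n$ there are $2^{O(T\log n)}$ functions of size at most $T$.

Let $G$ be a simple connected graph with at least one edge. Each edge carries one variable. Each vertex $v$ carries an index in $Z_q$ and a set $att(v)$ of private variables, called *vertex-variables*. No variable is placed twice, and some may be unused. The congruence at $v$ says that the variables in $att(v)$ and on the edges at $v$ sum to the index. These congruences define a *graph-based counting function*, with solution set $Sol(G)$. For $r\ge0$, let $\mathcal G_r$ be the class of these functions with $|att(v)|\ge r$ for all $v$. Its members have size at most $2n$, and $\log|\mathcal G_r|=O(n\log n)$.

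When $q=2$, add one new vertex, turn each vertex-variable into an edge to it, and turn each unused variable into a loop at it. This gives a multigraph with $n$ edges and at most $n+2$ vertices. If $Sol(G)$ is nonempty, it is a coset of the cycle space $Z(G)$ of this multigraph. The space $Z(G)^\perp$ consists of its cuts.

We use Angluin's model [Aa]. A membership query asks for one value of the target. An equivalence query proposes a hypothesis and receives "yes" or a counterexample. A learner has *hypothesis space* $H$ if its equivalence queries and its final answer always belong to $H$. In any representation, some member of $H$ takes $\Omega(\log|H|)$ bits. Running time is unrestricted unless we say otherwise.

## 3 Hypothesis Spaces via Cores

Let $\lambda\ge1$ be an integer. A set $S\subseteq\{0,1\}^n$ is a *$\lambda$-core* of a class $C$ if there is a random $f\in C$ such that $S\subseteq Sol(f)$ always holds and
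$$\Pr[x\in Sol(f)]\le2^{-\lambda}\quad\text{for every }x\notin S.$$
The next two theorems reduce our question to the study of cores. They adapt the standard adversary and halving arguments of [Ab], [BGHM], [H] and [HPRW].

**Theorem A.** *Suppose that $H$ omits a $\lambda$-core of $C$. If a possibly randomized learner with hypothesis space $H$ learns $C$ with $Q$ queries and success probability at least $1/2$, then $Q\ge2^{\lambda-1}-1$.*

**Theorem B.** *Let $C$ be a class of disjunctions of counting functions, and let $2^\lambda\ge n\log q+1$. Then $C$ is learnable with $2^{\lambda+1}\ln|C|+1$ queries, using only $\lambda$-cores as hypotheses.*

**Corollary B.1.** *Every $\lambda$-core of $\mathcal G_0$ has size at most $2n+2n^2/\lambda$. Hence, for $2^\lambda\ge n\log q+1$, hypotheses of this size suffice to learn $\mathcal G_0$ with $O(2^\lambda n\log n)$ queries.*

**Proof of Theorem A.** Let $S$ be the omitted core and $f$ its random function. Fix the learner's coins and answer as though $S$ were the target, always giving the lexicographically first counterexample. The answers involve at most $Q$ points. Add a point at which the final answer differs from $S$.

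With probability at least $1-(Q+1)2^{-\lambda}$, the function $f$ agrees with $S$ on all these points. An environment for $f$ that gives these counterexamples whenever they are valid then produces the same run, and the learner fails. Averaging over the coins gives $(Q+1)2^{-\lambda}\ge1/2$. $\square$

**Proof of Theorem B.** Put $\delta=2^{-\lambda-1}$.

**Learn-CORE:**

*Stage $i\ge1$.* Let $W$ consist of the members of $C$ consistent with all answers so far. Let $\pi(x)$ be the fraction of $W$ having $x$ as a solution. If $\delta<\pi(x)<1-\delta$ for some $x$, ask a membership query for $x$. Otherwise ask an equivalence query for $S=\{x\mid\pi(x)\ge1-\delta\}$, and stop on "yes".

**End of Learn-CORE.**

Every query except the last multiplies $|W|$ by at most $1-\delta$, which gives the query bound.

Consider a proposed set $S$. A chain of subgroups of $Z_q^n$ has at most $n\log q$ strict inclusions. So some $S_0\subseteq S$ with $|S_0|\le n\log q+1$ has the same affine span as $S$. At least a fraction $1-|S_0|\delta\ge1/2$ of $W$ vanishes on $S_0$, and hence on $S$. A uniformly random member of this part of $W$ vanishes at a given $x\notin S$ with probability at most $2\delta$. Thus $S$ is a $\lambda$-core. $\square$

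**Proof of Corollary B.1.** Draw $\lfloor n/\lambda\rfloor+1$ independent functions from the distribution of the core. The expected number of their common solutions outside the core is less than one. So the core is defined by the union of that many systems of size at most $2n$. $\square$

## 4 Graphs With Few Vertex-Variables

We first construct many cores for sparse systems and then transfer them to graphs. We use low-density parity-check codes [G], [SS] in the following form. For a fixed prime $p$ and every $\lambda$, there is a linear code $D\subseteq Z_p^m$ with $\lambda\le m=O(\lambda)$, dimension at least $m/2$ and distance at least $\lambda$, whose defining equations have $O(m)$ nonzero coefficients in total. The idea of combining such a code with independent tests on blocks appears in the linear-size hashing of [IKOS].

A *pattern* is a list of nonempty sets of Boolean variables that together contain all the variables under consideration. Its *length* is the sum of their cardinalities. Its *class* consists of the homogeneous systems modulo $q$ with one congruence on each listed set. We write the coefficients in $\{1,\dots,q\}$, so that $q$ stands for zero.

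**Lemma 4.1.** *For all $\lambda,d\ge1$ there is a pattern of length $O(\lambda d)$ whose class has at least $2^{\lambda d^2/2}$ distinct $\lambda$-cores.*

**Proof.** Let $p$ be a prime divisor of $q$, and take $D$ as above. We first work over $Z_p$, with vector variables $u^j,z^j\in Z_p^d$ for $1\le j\le m$. Choose a $d\times d$ array $A$ of words of $D$, and let $A^j$ be the matrix of their $j$-th coordinates. Define
$$V_A=\{(u,z)\mid u^1=\dots=u^m,\ \ z^j=A^ju^j\text{ for all }j\}.$$
Different arrays give different sets, so there are $|D|^{d^2}\ge2^{\lambda d^2/2}$ of them. Consider the following random system:

1. $u^j=u^{j+1}$ for $j<m$;
2. $(z^1_a,\dots,z^m_a)\in D$ for $1\le a\le d$;
3. $s^j\cdot(z^j-A^ju^j)=0$ for each $j$, where the $s^j\in Z_p^d$ are independent and uniform.

We regard the $j$-th equation in (3) as an equation on all of $u^j,z^j$. The sets of variables are then fixed and have total cardinality $O(md)$.

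Under (1), the word $((A^ju^j)_a)_{j\le m}$ is a linear combination of entries of $A$, so it lies in $D$. Hence $V_A$ satisfies the system. Now let a point outside $V_A$ satisfy (1) and (2). For some $a$, the word $((z^j-A^ju^j)_a)_{j\le m}$ is a nonzero word of $D$. So at least $\lambda$ of the vectors $z^j-A^ju^j$ are nonzero, and (3) holds with probability at most $p^{-\lambda}$.

Finally, replace each $Z_p$-variable by a sum of $p-1$ Boolean variables, and multiply each equation by $q/p$. The substitution is onto, so the resulting cores are distinct. $\square$

**Lemma 4.2.** *There is a constant $c$ such that, for every pattern of length $M$, the $\lambda$-cores of its class map injectively to (1) $\lambda$-cores of $\mathcal G_{q-2}$, if $n\ge c\lambda M$, and (2) $\lambda$-cores of $\mathcal G_{q-3}$, if $q\ge3$ and $n\ge cM$.*

**Proof.** Given a core $S$, draw its random system, in variables $b_i$. We build a graph from this system.

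For each congruence $\ell(b)\equiv0$, create $q-1$ *hubs*, with indices $0,\dots,q-2$. Also create one *root* with index 0. Give each hub and the root $q-2$ vertex-variables, fixed in advance.

If $b_i$ lies in $c_i$ sets of the pattern, put $k_i=q^2c_i$. We represent $b_i$ by a *gadget* on a fixed set of variables, with $2k_i$ outgoing edges. If $b_i$ has coefficient $a$ in $\ell$, then $a$ outgoing edges go to each hub of $\ell$. This uses at most $k_i$ outgoing edges. The others go to the root.

Call an assignment *uniform* if, for each $i$, all variables of gadget $i$, including its outgoing edges, have one value $b_i$. Consider such an assignment. The hub of $\ell$ with index $t$ requires $\ell(b)+s\equiv t$, where $0\le s\le q-2$ is the sum of its vertex-variables. This excludes $\ell(b)\equiv t+1$. Together, the hubs of $\ell$ force $\ell(b)\equiv0$, and then $s=t$. The edges at the root then sum to
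$$\sum_i2k_ib_i-(q-1)\sum_\ell\ell(b)\equiv0.$$
Thus a uniform assignment is a solution if and only if $b$ solves the system and the vertex-variables at each hub and at the root sum to the index.

Let $S'$ be the set of uniform assignments with these sums and with $b\in S$. The map $S\mapsto S'$ is injective. Every point of $S'$ is always a solution, and every other uniform point is a solution with probability at most $2^{-\lambda}$. It remains to design gadgets that reject nonuniform points. We use the fact that a vertex of index 0 with exactly $q$ variables, counting its edges, forces them all to be equal.

For (2), gadget $i$ is a cycle on $2k_i$ vertices. Each has one outgoing edge, $q-3$ vertex-variables and index 0. All solutions are uniform, and $O(M)$ variables are used.

For (1), gadget $i$ consists of $k=k_i$ paths, each with $\lambda+2$ edges. The end edges are the outgoing edges, and we send at least one end of every path to the root. Each inner vertex has $q-2$ vertex-variables and index 0. A path thus carries $L=O(\lambda)$ variables, where $L\ge\lambda+2$, and they are equal in every solution.

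Place the $kL$ variables of the gadget on these positions by a uniformly random permutation. An assignment that is not constant on the gadget can be constant on every path only if it has $jL$ ones there, for some $0<j<k$. The probability of this event is then
$$\binom kj\Big/\binom{kL}{jL}\le\binom kj^{1-L}\le2^{-\lambda}.$$
Here $O(\lambda M)$ variables are used. In both constructions the graph is simple and connected. $\square$

**Theorem 4.1.** *There is $\varepsilon>0$ with the following property. Let a learner with hypothesis space $H$ ask at most $Q\ge2$ queries and succeed with probability at least $1/2$.*

1. *If it learns $\mathcal G_{q-2}$ and $\log Q\le\varepsilon\sqrt n$, then $\log|H|=\Omega(n^2/\log^3Q)$.*
2. *If $q\ge3$, it learns $\mathcal G_{q-3}$ and $\log Q\le\varepsilon n$, then $\log|H|=\Omega(n^2/\log Q)$.*

**Proof.** Put $\lambda=\lceil\log Q\rceil+2$. By Theorem A, $H$ contains every $\lambda$-core. Apply Lemmas 4.1 and 4.2, with $d=\Theta(n/\lambda^2)$ for (1) and $d=\Theta(n/\lambda)$ for (2). $\square$

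In particular, learning $\mathcal G_{q-2}$ with polynomially many queries requires disjunctions of size $\Omega(n^2/\log^4n)$. For $q=2$, the graphs constructed above have no vertex-variables.

**Theorem 4.2.** *For $q=2$, learning $\mathcal G_0$ with hypothesis space $\mathcal G_0$ requires $2^{\Omega(n)}$ queries.*

**Proof.** The $[7,4]$ Hamming code belongs to the class of a fixed pattern, so it is a $\lambda$-core of that class for every $\lambda$. Lemma 4.2 turns it into an $\Omega(n)$-core $S'$ of $\mathcal G_0$. This core is a subspace, and its projection on seven suitable coordinates is the Hamming code.

A projection of a cycle space is a cycle space, by contraction of the other edges. The Hamming code is not a cycle space: its graph could be taken connected, so it would have seven edges on four vertices with no loops or parallel edges. Hence $S'\notin\mathcal G_0$, and Theorem A applies. $\square$

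**Theorem 4.3.** *For a small enough constant $\varepsilon>0$, a deterministic learner for $\mathcal G_{q-2}$ that asks at most $Q$ queries, where $2\le Q\le2^{\varepsilon n}$, needs $\Omega(n/\log Q)$ equivalence queries, whatever its hypothesis space.*

**Proof.** Take a center with index 0 and $q-1$ vertex-variables, and attach $k$ pairs of paths to it. On the first path of a pair, every vertex other than the center has index 0 and exactly $q$ variables, counting its edges. Its $L$ variables are therefore equal in every solution. The second path is the same except that its leaf has one vertex-variable fewer, which forces the whole path to be zero.

Give each pair a fixed block of $2L-1$ variables. On this block a solution is either zero or a secret word of weight $L$. Choose $L=O(\log Q)$ with $\binom{2L-1}{L}>Q+1$, so that $k=\Omega(n/\log Q)$ blocks fit.

The adversary reveals the words one at a time. Let $S$ be the set of solutions that vanish on all unrevealed blocks. This set depends only on the revealed words. The adversary answers as though $S$ were the target. When it declares a point to be a nonsolution, it excludes that point's restriction as the word of each unrevealed block. If the learner proposes $S$ itself, the adversary reveals a nonexcluded word for one more block and returns a new solution as the counterexample.

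At most $Q$ words are excluded for each block. So two consistent targets remain until $k$ equivalence queries have been asked. $\square$

## 5 Graph-Based Parity Functions

In this section $q=2$, and graphs are the multigraphs of Section 2. We prove that every $\lambda$-core has size $\tilde O(n+n^2/\lambda^3)$. This saves two factors of $\lambda$ over Corollary B.1. The first comes from using fewer graphs, and the second from cancelling the parts that their equations share.

Elkin, Emek, Spielman and Teng [EEST, Theorem 3.3] proved that every connected multigraph with $m$ edges has a spanning tree of average stretch $O(\log^3m)$. We may therefore fix $\sigma=O(\log^3n)$, with $\sigma\ge1$, such that the following holds.

(LS) *Every multigraph with $m\le n^4$ edges has a maximal spanning forest whose fundamental cycles have total length at most $\sigma m$.*

Let $S$ be a nonempty $\lambda$-core of $\mathcal G_0$, where $\lambda\ge4\log(n+1)$. It is the intersection of the solution sets in its distribution, so it is a coset of a subspace $V$. The random graph $G$ satisfies $V\subseteq Z(G)$, and $\Pr[x\in Z(G)]\le2^{-\lambda}$ for $x\notin V$. Put
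$$g=\lfloor(\lambda-1)/\log(n+1)\rfloor=\Theta(\lambda/\log n).$$
Call a graph in the distribution *good* if all its cycles of length at most $g$ lie in $V$. At most $(n+1)^g\le2^{\lambda-1}$ vectors have weight at most $g$, so $G$ is good with probability at least $1/2$. Conditioned on this event, $\Pr[x\in Z(G)]\le2^{1-\lambda}$ for $x\notin V$.

Fix a good graph $G_0$ and a forest $\Phi$ of $G_0$ given by (LS). Call an edge outside $\Phi$ *short* if its fundamental cycle has length at most $g$. Let $F$ be the set of the other edges outside $\Phi$. Then $|F|\le\sigma n/g$.

For $e\in F$, let $\varphi_e$ be the unit vector of $e$. For $e\in\Phi$, let $\varphi_e$ be the characteristic vector of the set consisting of $e$ and all short edges whose fundamental cycles contain $e$. Put $\varphi_0=0$ for a new symbol $0$. By (LS), $\sum_e|\varphi_e|\le2\sigma n$.

**Lemma 5.1.** *Every $u\in V^\perp$ satisfies $u=\sum_{e\in\Phi\cup F}u_e\varphi_e$.*

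**Proof.** The two sides agree on $\Phi\cup F$. They agree at a short edge because its fundamental cycle lies in $V$ and is therefore orthogonal to $u$. $\square$

**Lemma 5.2.** *There are good graphs $G_1,\dots,G_t$, with $t=\lfloor|F|/(\lambda-1)\rfloor+1$, such that the cuts of $G_0,\dots,G_t$ span $V^\perp$.*

**Proof.** The fundamental cycles of the short edges lie in $V$, so $V$ has at most $2^{|F|}$ cosets in $Z(G_0)$. Each coset is either contained in $Z(G)$ or disjoint from it. For $t$ independent good graphs, the expected number of nonzero cosets contained in all their cycle spaces is at most $2^{|F|-t(\lambda-1)}<1$. So some choice gives $V=\bigcap_{i=0}^tZ(G_i)$. Now take orthogonal complements. $\square$

**Lemma 5.3.** *The cut space of a good graph $G$ is spanned by at most $n+2$ vectors of the form $\varphi_a+\varphi_b+w$, where $a,b\in\Phi\cup\{0\}$ and the vectors $w$ have total weight $O(\sigma^2n\log n/g)$.*

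**Proof.** Consider the subgraph of $G$ formed by the edges labeled by $\Phi$. It has no cycle of length at most $g$. Indeed, such a cycle would lie in $V\subseteq Z(G_0)$, whereas $\Phi$ is a forest of $G_0$.

Replace each edge $e$ of this subgraph by $|\varphi_e|$ parallel copies and apply (LS). The edges having a copy in the resulting forest form a forest $\Psi\subseteq\Phi$ of $G$. Every copy of an edge in $\Phi-\Psi$ has a fundamental cycle longer than $g$. Hence, for $R=F\cup(\Phi-\Psi)$,
$$\sum_{e\in R}|\varphi_e|\le\frac{\sigma n}{g}+\frac{2\sigma^2n}{g}\le\frac{3\sigma^2n}{g}.$$

We now use the heavy-path decomposition [ST]. Root every tree of $\Psi$, counting isolated vertices as trees. For a vertex $v$, let $X_v$ be the vertex set of the subtree at $v$ with a largest child subtree removed. For a leaf, $X_v=\{v\}$. Since $X_v$ consists of $v$ and some of its descendants, these sets span all vertex sets over $Z_2$. So their cuts span the cut space.

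At most two edges of $\Psi$ leave $X_v$, one to the parent of $v$ and one to the removed child. By Lemma 5.1, the cut of $X_v$ equals $\varphi_a+\varphi_b+w_v$, where $w_v$ is the sum of $\varphi_e$ over the edges of $R$ in that cut.

If $u\in X_v$ and $u\ne v$, the subtree at $v$ is at least twice as large as its child subtree containing $u$. So each vertex lies in at most $1+\log(n+2)$ sets $X_v$, and each edge lies in $O(\log n)$ of their cuts. The bound on $\sum|w_v|$ follows. $\square$

The vectors $\varphi_a$ are the same for all the graphs. The next lemma shows that each of them needs to be written only twice.

**Lemma 5.4.** *Let $s_j=\varphi_{a_j}+\varphi_{b_j}+w_j$ be finitely many vectors, with $a_j,b_j\in\Phi\cup\{0\}$ and $W=\sum_j|w_j|\le n^4$. Their span has a spanning set of total weight at most $4\sigma n+(\sigma+2)W$.*

**Proof.** Form a multigraph $K$ on $\Phi\cup\{0\}$ in which edge $j$ joins $a_j$ to $b_j$ and has length $|w_j|$. Map the edge space of $K$ linearly onto the given span by $j\mapsto s_j$.

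The graph $K$ has a maximal spanning forest whose fundamental cycles have total length at most $\sigma W$. To obtain one, first contract a maximal forest of edges of length zero. The other edges of length zero have fundamental cycles of length zero and may be ignored. Subdivide the remaining edges into unit edges and apply (LS). The resulting forest misses at most one unit of each subdivided edge, so it yields the required forest of $K$.

On a cycle of $K$ the vectors $\varphi_a$ cancel. So the images of the fundamental cycles have total weight at most $\sigma W$.

In each tree of the forest, list the vertices in depth-first preorder and take the paths between consecutive vertices. These paths span the edge space of the tree, since their pairs of ends are linearly independent. Each edge lies on at most two paths, and each vertex is an end of at most two. Their images therefore have total weight at most $2W+2\sum_a|\varphi_a|\le2W+4\sigma n$. The paths and the fundamental cycles together span the edge space of $K$. $\square$

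**Theorem 5.1.** *Let $q=2$ and $2^\lambda\ge n+1$. Then $\mathcal G_0$ is learnable with $O(2^\lambda n\log n)$ queries, using disjunctions of counting functions of size $O((n+n^2/\lambda^3)\log^{15}n)$.*

**Proof.** By Theorem B it suffices to bound the size of a $\lambda$-core. The empty core has size zero, and Corollary B.1 covers the case $\lambda<4\log(n+1)$.

Otherwise take the graphs of Lemma 5.2. The single-vertex cuts of $G_0$ have total weight at most $2n$. Apply Lemma 5.3 to $G_1,\dots,G_t$, and apply Lemma 5.4 to all the resulting vectors together. Here
$$W=O\!\left(\Big(1+\frac{\sigma n}{g\lambda}\Big)\frac{\sigma^2n\log n}{g}\right).$$
We obtain a spanning set of $V^\perp$ of total weight
$$2n+4\sigma n+(\sigma+2)W=O\!\left(n\log^{10}n+\frac{n^2\log^{15}n}{\lambda^3}\right).$$
With suitable right-hand sides, these vectors define $S$. $\square$

Let $Q_r(T)$ be the least number of queries that suffices to learn $\mathcal G_r$ with disjunctions of size at most $T$.

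**Corollary 5.1.** *Let $n\log^{16}n\le T\le n^2$. For $q=2$,*
$$\log Q_0(T)=\tilde\Theta\big((n^2/T)^{1/3}\big).$$
*In contrast, for $q\ge3$ and $0\le r\le q-3$, we have $\log Q_r(T)=\tilde\Theta(n^2/T)$.*

**Proof.** The lower bounds follow from Theorem 4.1 with $\log|H|=O(T\log n)$. They are immediate when $Q$ exceeds the range of that theorem. For the upper bounds, use Theorem 5.1 with $\lambda=\lceil(n^2/T)^{1/3}\log^6n\rceil$, and Corollary B.1 with $\lambda=\lceil4n^2/T+2\log n\rceil$. $\square$

## 6 Graphs at the Threshold

We first show that, for $q\ge3$, the class $\mathcal G_{q-2}$ admits much shorter hypotheses than $\mathcal G_{q-3}$. With $q-2$ vertex-variables, a vertex forbids only one residue for the sum of its edges. This permits a trail argument of the kind used for antifactors of graphs [L].

**Lemma 6.1.** *Let $q\ge3$ and $G\in\mathcal G_{q-2}$. Let $F$ be a set of edges such that all components of $G-F$ have diameter at most $\rho$, where $\rho\ge1$. Any two solutions that agree on $F$ are joined by a sequence of solutions in which consecutive members differ in $O(\rho)$ variables.*

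**Proof.** Given values for the edges, call a vertex *bad* if no setting of its vertex-variables satisfies its congruence. At most one residue of the edge sum is bad, so flipping any edge at a bad vertex cures it. Call an edge assignment *feasible* if no vertex is bad.

Solutions with the same edge values are joined by steps that swap two vertex-variables, flip $q$ equal ones, or flip an unused variable. If two feasible assignments differ in $k$ edges, a solution extending the first can be changed into one extending the second by $O(k)$ flips. So it suffices to join the two edge assignments through feasible ones, by steps of $O(\rho)$ flips. We treat one component $K$ of $G-F$ at a time.

Flip the differing edges of $K$ one by one, choosing an edge at a bad vertex whenever there is a bad vertex. Such an edge exists because the final assignment is feasible. The edges flipped since the last feasible assignment form a trail, and only its two ends can be bad. If $K$ is a tree, each trail has at most $\rho$ edges and we are done.

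Otherwise $K$ has a cycle of length at most $2\rho+1$. We show that $O(\rho)$ flips in $K$ can always reduce the number of bad vertices. Each intermediate assignment is then within $O(\rho)$ flips of a feasible one, which proves the lemma.

Flip the edges along a walk from a bad vertex, stopping when the number of bad vertices drops. Until then, the current end of the walk is bad. First follow a shortest path to the cycle, arriving at a vertex $v$. If all edges of the cycle have the same value, go once around it. This changes the sum at $v$ by $\pm2\not\equiv0$, so the number drops. Otherwise some vertex $u\ne v$ of the cycle has two cycle edges with different values. Flipping one of them adds 1 at $u$, and flipping the other subtracts 1. At least one of the two outcomes is not bad, and we approach $u$ from that side. $\square$

**Theorem 6.1.** *Let $q\ge3$ and $2^\lambda\ge n\log q+1$. Then $\mathcal G_{q-2}$ is learnable with $O(2^\lambda n\log n)$ queries from a hypothesis space $H$ with $\log|H|=\tilde O(n+n^2/\lambda^2)$.*

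**Proof.** By Theorem B it suffices to count the $\lambda$-cores $S$. By Corollary B.1 we may assume that $g=\lfloor(\lambda-1)/\log(2n+1)\rfloor$ exceeds a large constant.

For each $d\in\{-1,0,1\}^n$ with $|d|\le g$, choose, if possible, one point $x+d\in\{0,1\}^n-S$ with $x\in S$. Fewer than $2^\lambda$ points are chosen, so some graph $G_0$ in the distribution of $S$ has none of them as a solution. Every solution of $G_0$ within distance $g$ of $S$ then lies in $S$. Otherwise its difference $d$ from a nearby point of $S$ would solve the homogeneous system of $G_0$, and the point chosen for $d$ would be a solution.

By ball growing [Aw], deleting $O(n\log n/\rho)$ edges from a graph with at most $n$ edges leaves components of diameter at most $\rho$. Let $F$ be such a set for $G_0$, with $\rho$ a small constant multiple of $g$. Partition $Sol(G_0)$ according to the values on $F$. By Lemma 6.1, $S$ is a union of parts.

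Represent each of the at most $2^{|F|}$ parts by its lexicographically first point. Some $t=\lfloor|F|/\lambda\rfloor+1$ graphs from the distribution together reject every representative outside $S$, and they accept every representative in $S$. Thus $G_0$, $F$ and these graphs determine $S$. Since $|F|=\tilde O(n/\lambda)$, this description has $\tilde O(n+n^2/\lambda^2)$ bits. $\square$

One more vertex-variable removes the difficulty altogether. The following theorem uses the method of [HC], flipping a few bits of one solution, and lowers their requirement from $q$ to $q-1$. By Theorems 4.1 and 4.3 it cannot be lowered further.

**Theorem 6.2.** *For every $q\ge2$, the class $\mathcal G_{q-1}$ is polynomial time learnable with one equivalence query, for the constant function TRUE, and $O(n^{3q+1})$ membership queries.*

**Proof.** The algorithm is as follows.

**Learn-BALL:**

*Stage 0.* Propose TRUE and receive a solution $\alpha$.

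*Stage 1.* Query every point within Hamming distance $3q+1$ of $\alpha$. Let $\Lambda\subseteq Z_q^n$ be the subgroup generated by the differences $y-\alpha$ for the solutions $y$ found.

*Stage 2.* By linear algebra over $Z_q$, output a system defining $\alpha+\Lambda$.

**End of Learn-BALL.**

Every Boolean point of $\alpha+\Lambda$ is a solution. Conversely, let $y$ be a solution. For each edge $e$, choose a solution $\alpha+d_e$ obtained by flipping $e$ and at most $q-1$ vertex-variables at each of its ends. Then $d_e\in\Lambda$. The vector
$$w=y-\alpha-\sum_{e:\,y_e\ne\alpha_e}d_e$$
vanishes on the edges, and its restriction $w_v$ to each $att(v)$ has sum zero. The unit vectors of the unused variables lie in $\Lambda$. So it suffices to show that $w_v\in\Lambda$ for every $v$.

Suppose that some solution within distance $3q-1$ of $\alpha$ is nonconstant on $att(v)$. Swapping its unequal entries there gives differences in $\Lambda$ that generate all vectors of sum zero on $att(v)$, so $w_v\in\Lambda$. Let $e$ be an edge at $v$. In each case below, either such a solution exists or $w_v=0$.

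- If $|att(v)|=1$, then $w_v=0$.
- If $|att(v)|\ge q$, then $\alpha$ or $\alpha+d_e$ is nonconstant on $att(v)$, since $d_e$ flips between 1 and $q-1$ of these variables.
- If $|att(v)|=q-1\ge2$ and $v$ has at least two edges, the settings of two of them require three different sums on $att(v)$. One of these sums is neither 0 nor $q-1$. It is reached with at most $2+3(q-1)$ flips.
- If $|att(v)|=q-1$ and $e$ is the only edge at $v$, suppose that both $\alpha$ and $\alpha+d_e$ are constant on $att(v)$. Then the value of $e$ determines all values on $att(v)$, so $w_v=0$.

Hence $y\in\alpha+\Lambda$. $\square$

The output is equivalent to the target. If a graph is wanted, exhaustive search finds one without further queries.

## 7 Concluding Remarks

Graph-based counting functions can be learned with polynomially many queries and hypotheses of nearly linear size exactly when $q-1$ vertex-variables are guaranteed at every vertex. Below this threshold, hypotheses nearly as large as those of the linear algebra method are unavoidable, whatever their representation and whatever the running time.

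Three questions remain open. For $q\ge3$ and $r=q-2$, the description length lies between $\Omega(n^2/\log^3Q)$ and $\tilde O(n+n^2/\log^2Q)$, and we have not closed this gap. For polynomially many queries, the exact power of $\log n$ is not determined. Finally, Learn-CORE takes exponential time, and we do not know whether the hypothesis size of Theorem 5.1 can be attained in time $2^{\tilde O(\lambda)}$.
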